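\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ind}{ind}

\title{Convergence of Bounded-Index Procedure Summaries:\\
A Dichotomy for Unguarded Affine Instruction Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The summary of a recursive program is the limit of its bounded-index
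underapproximations. We ask for which sets of instructions this limit is
reached after finitely many steps, whatever the control structure. We
answer the question for finite sets of rational affine instructions, in
programs without guards that may apply them to any number of registers.
Either an index linear in the number of control states is always enough,
with a factor that depends on the instruction set and on the number of
registers, or there is a single program for which no index is enough. The
first case occurs exactly when the instructions generate a monoid with the
permutation property, and we show that this is decidable. If all unit
translations are among the instructions, it occurs exactly when the linear
parts generate a finite monoid.
\end{abstract}

\section{Introduction}

An analysis that explores more and more executions of a program will
eventually meet every error. It can establish the absence of errors only if,
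at some finite stage, the executions it has explored account for all the
others. It is therefore a basic question about any underapproximation scheme
when such a stage exists.

Ganty, Iosif and Kone\v{c}n\'y \cite{GIK} underapproximate the \emph{summary}
$\sem{\PP}$ of a recursive program $\PP$, that is, its input-output relation,
by relations $\sem{\PP}^{(1)}\subseteq\sem{\PP}^{(2)}\subseteq\cdots$. The
$k$-th relation collects the executions that the grammar of $\PP$ derives
with at most $k$ nonterminals present at any time. The number $k$ is called
the \emph{index}. They show that an index linear in the number of control
states is enough if the control flow is contained in a bounded expression
$w_1^*\cdots w_m^*$. This bound restricts the control structure and holds for
all statements.

We study the opposite trade. \emph{Which instruction sets guarantee that the
sequence reaches the summary, for every control structure?} We fix a finite
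set $\Sigma$ of affine maps on $d$-dimensional vectors. A program has finitely
many local registers, each holding such a vector. It may apply instructions of
$\Sigma$ to registers, copy registers, branch nondeterministically and call
procedures recursively. It has no guards.

We make three contributions. First, we prove that the sequence reaches the
summary for every such program if and only if the monoid $M$ generated by
$\Sigma$ is \emph{permutable}: every sufficiently long product of elements of
$M$ can be reordered nontrivially without changing its value. Second, we show
that there is no intermediate behavior. If every program has a sufficient
index, then for each number of registers this index is linear in the number
of control states. Third, we show that one can decide, given $\Sigma$, which
case holds. The main difficulty is necessity. A failure of permutability
provides, for each length, a product that cannot be reordered, but its factors
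vary with the length. From these we must obtain one finite program that
defeats every index.

\medskip\noindent{\bf Motivating Example.}
If two instruction sequences generate a free semigroup, a program can write
its call tree into a register, and no index is enough. Much weaker
instructions have the same effect. Consider
\[
\mathit{inc}\colon(x,y)\mapsto(x+1,\;y+2x+1),\qquad
\mathit{reset}\colon(x,y)\mapsto(0,\;y).
\]
Sequences of $n$ such instructions define only polynomially many maps, so
registers cannot record arbitrary call trees. However, a block
$\mathit{inc}^n$ between two resets adds $n^2$ to $y$. With two more registers
used as counters, the output reveals the number $p$ of blocks, the sum of
their lengths and the sum of their squared lengths. If these sums are $pK$ and
$pK^2$, then every block has length $K$.

A linearly recursive procedure can execute
$\mathit{inc}^\ell\,\mathit{reset}\,\mathit{inc}^\ell$ for a
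nondeterministically chosen $\ell$. If all blocks have length $K$, successive
calls of this procedure choose $\ell$, $K-\ell$, $\ell$, and so on. A number
is thus carried along the execution, although nothing is ever tested, and an
extra $\mathit{inc}$ between two calls changes it by one. We let this number
be the depth in a binary recursion. Certain outputs can then be produced only
by a complete binary call tree of height $K$, which needs index greater than
$K$. We show that every nonpermutable instruction set contains one of four
mechanisms that force the shape of the call tree.

\medskip\noindent{\bf Related Work.}
The bound for bounded control in \cite{GIK} rests on a theorem of Luker
\cite{Luker}, and the corresponding reachability problem is studied in
\cite{GI}. Bounded-index underapproximations correspond to the Newton iterates
of Esparza, Kiefer and Luttenberger \cite{EKL}. For unrestricted control, the
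closest results are sufficient conditions for convergence. Newton's method
terminates over commutative idempotent semirings \cite{HK,EKL}, and a linear
index preserves the Parikh image of a grammar \cite{EGKL}. There are
extensions to commutative semirings that are not idempotent \cite{LS}, and
related results for star-distributive and lossy semirings \cite{EKL2}. On the
negative side, the Dyck language has infinite index \cite{Salomaa}. We know of
no earlier condition that is both necessary and sufficient for a class of data
domains as large as the matrix monoids.

The permutation property was introduced by Restivo and Reutenauer \cite{RR}.
A finitely generated group has it exactly when it is virtually abelian
\cite{CLMR}. Okni\'nski and Putcha \cite{OP} proved that the semigroup algebra
of a permutable matrix semigroup satisfies a polynomial identity. Combined
with Kemer's theorem on Capelli identities (see \cite{BR}), this gives a
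variant of our Proposition~\ref{prop:exchange}, with a permutation in place of
a transposition. Our use of that proposition on trees is modeled on the
pumping arguments for such identities.

The analysis of long matrix products by rank goes back to Jacob \cite{Jacob}
and is developed in \cite{Okninski}. Lemma~\ref{lem:triple} is a variant of
Jacob's lemma, close to the factorization trees of \cite{ANSW}, and
Lemma~\ref{lem:cover} adapts ideas from the computation of Zariski closures in
\cite{HOPW}. We use Zariski closures only as a tool. Our results concern exact
summaries.

\medskip\noindent{\bf Paper organization.}
Section~\ref{sec:prelim} collects notation and quoted results.
Section~\ref{sec:programs} defines the programs and states the main theorem.
Section~\ref{sec:geometric} introduces geometric monoids and lists four
obstructions to being geometric. Section~\ref{sec:complete} proves the linear
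bound for geometric monoids, and Section~\ref{sec:incomplete} turns each
obstruction into a program. Section~\ref{sec:applications} treats concrete
instruction sets, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Derivation Trees}

We view a derivation tree as a tree of productions, with one child for each
nonterminal on the right-hand side. Suppose that all nodes have at most two
children. The \emph{index} $\ind(t)$ of a tree $t$ is $1$ if $t$ is a leaf.
Otherwise it is the largest index of a child, increased by one if there are
two children of equal index. A word has a derivation with at most $k$
nonterminals in every sentential form exactly when it has a derivation tree of
index at most $k$ \cite[Lemma~4.1]{GIK}.

\subsection{Matrix Monoids}

Throughout, $M\subseteq\QQ^{D\times D}$ is a finitely generated monoid. We
regard the direct power $M^r$ as a monoid of block diagonal matrices. It is
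again finitely generated.

\begin{definition}
$M$ is \emph{permutable} if there is $N\geq2$ such that for all
$x_1,\ldots,x_N\in M$ there is a permutation $\sigma\neq\mathrm{id}$ with
$x_1\cdots x_N=x_{\sigma(1)}\cdots x_{\sigma(N)}$.
\end{definition}

Finite monoids are permutable: a long product has three suffixes of equal
value, and the two blocks that they delimit can be swapped.

Topological terms refer to the Zariski topology over $\CC$, and $\overline Y$
is the closure of $Y$.

\begin{lemma}\label{lem:oneperm}
Let $M$ be permutable with constant $N$, and let $Y\subseteq M$ have
irreducible closure. Then a single permutation $\sigma\neq\mathrm{id}$
satisfies $x_1\cdots x_N=x_{\sigma(1)}\cdots x_{\sigma(N)}$ for all
$x_1,\ldots,x_N\in\overline Y$.
\end{lemma}
\begin{proof}
Each $\sigma$ defines a closed set of tuples. These finitely many sets cover
$Y\times\cdots\times Y$, hence also its closure, which is irreducible.
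\end{proof}

A matrix $z\in M$ is \emph{stable} if $\rk z=\rk z^2$. In this case
$z\,\CC^{D\times D}z$ is an algebra isomorphic, over $\QQ$, to
$\CC^{\rho\times\rho}$, where $\rho=\rk z$. Its group of units $H_z$ consists
of the matrices with the same row space and column space as $z$. Inverses are
always taken in this group, which is trivial if $z=0$. We put
$\Gamma_z=M\cap H_z$ and let $G_z$ be the closure of $\Gamma_z$ in $H_z$.

A nonempty closed subsemigroup of an algebraic group is a subgroup, so $G_z$
is an algebraic group. We write $G_z^\circ$ for its identity component. By
density, $\Gamma_z$ meets every coset of $G_z^\circ$ in a dense subset. We use
two more standard facts. A group generated by closed connected subgroups is
closed, is connected, and is the product of finitely many of them
\cite[\S7.5]{Humphreys}. On a connected complex algebraic group, the map
$g\mapsto g^m$ with $m\geq1$ has dense image, since its differential at the
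identity is invertible.

\begin{theorem}\label{thm:quoted}\leavevmode
\begin{enumerate}
\item[(a)] {\upshape\cite{MZ}} If $M$ is infinite, it has an element whose
powers are pairwise distinct.
\item[(b)] {\upshape\cite{OS}} A finitely generated subsemigroup of
$\mathrm{GL}_\rho(\QQ)$ either contains a free semigroup on two generators or
generates a group with a nilpotent subgroup of finite index.
\end{enumerate}
\end{theorem}

\subsection{Exponential Polynomials}

An \emph{exponential polynomial} is a function
$u(n)=\sum_jp_j(n)\lambda_j^n$, where the \emph{roots} $\lambda_j$ are
distinct nonzero algebraic numbers and the $p_j$ are nonzero polynomials with
algebraic coefficients. This expression is determined by the values of $u$ at
all large $n$. We call $u$ \emph{nondegenerate} if no quotient of two distinct
roots is a root of unity.

\begin{theorem}\label{thm:lrs}
Let $u\neq0$ be a nondegenerate exponential polynomial with roots and
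coefficients in a number field $\mathbb{K}$.
\begin{enumerate}
\item[(a)] {\upshape(Skolem--Mahler--Lech, see \cite{EPSW})} The function $u$
has finitely many zeros in $\NN$.
\item[(b)] {\upshape(P\'olya, B\'ezivin \cite{Bezivin})} If the nonzero values
of $u$ lie in a finitely generated subgroup of $\mathbb{K}^*$, then $u$ has
the form $c\lambda^n$.
\item[(c)] {\upshape(\cite{Evertse,PS}, see \cite[Chapter~2]{EPSW})} If all
roots are units at a prime $\mathfrak p$ of $\mathbb{K}$, then
$v_{\mathfrak p}(u(n))=o(n)$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

Part (b) is usually stated with the conclusion that $u$ is an interleaving of
geometric progressions. For nondegenerate $u$ the two conclusions agree.

\section{Recursive Programs over an Instruction Set}\label{sec:programs}

\subsection{Syntax}

An \emph{instruction set} is a finite set $\Sigma$ of maps $x\mapsto xA+b$ on
row vectors of length $d$, with rational $A$ and $b$. We identify such a map
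with the matrix
$\left(\begin{smallmatrix}A&0\\b&1\end{smallmatrix}\right)$ of size $D=d+1$,
so that products are written in the order of execution. Let $M$ be the monoid
generated by $\Sigma$.

A \emph{$\Sigma$-program with $r$ registers} is a finite set of procedures.
Each procedure has local registers $R_1,\ldots,R_r$ that hold vectors, and a
finite control flow graph with an initial state and final states. There are
two kinds of transitions.
\begin{itemize}
\item An \emph{internal transition} is a simultaneous assignment
$R_j\leftarrow R_{\pi(j)}\,m_j$ for $1\leq j\leq r$, where $m_j\in M$ and
$\pi$ is any map from $\{1,\ldots,r\}$ to itself.
\item A \emph{call} initializes each register of the callee with a specified
register of the caller. On return, specified registers of the caller receive
specified registers of the callee, and the others keep their values.
\end{itemize}
We assume, by adding identity assignments, that initial states are not final
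and that no call leads to a final state. Registers range over $\QQ^d$. If
$\Sigma$ has integer coefficients, they may range over $\ZZ^d$ instead,
without any change to what follows. A $\Sigma$-program is then an integer
program in the sense of \cite{GIK}.

\subsection{Semantics}

As in \cite{GIK}, the grammar of a program has a nonterminal $Q$ for each
non-final state $q$. An internal transition $\tau$ from $q$ to $q'$ gives the
production $Q\to\tau$ if $q'$ is final, and $Q\to\tau\,Q'$ otherwise. A call
gives $Q\to\mathit{call}_\tau\;Q^{\mathit{init}}\;\mathit{ret}_\tau\;Q'$, where
$Q^{\mathit{init}}$ belongs to the callee.

A derivation tree $t$ from $Q$ describes an execution from $q$ to the end of
the current procedure. Its \emph{effect} is again an assignment
$R_j\leftarrow R_{\pi_t(j)}\,m_j(t)$ with $m_j(t)\in M$. We obtain $\pi_t(j)$
and $m_j(t)$ by tracing the final content of $R_j$ backwards through the
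execution. The relation $\sem{\PP}_q$ is the union of the graphs of the
effects of all trees from $Q$, and $\sem{\PP}_q^{(k)}$ is the same union over
the trees of index at most $k$. We write $\sem{\PP}$ and $\sem{\PP}^{(k)}$ for
the tuples of these relations. The program \emph{converges} if
$\sem{\PP}^{(k)}=\sem{\PP}$ for some $k$.

\begin{theorem}\label{thm:main}
For every instruction set $\Sigma$, the following are equivalent.
\begin{enumerate}
\item[(1)] Every $\Sigma$-program, with any number of registers, converges.
\item[(2)] For every $r$ there is a constant $c$ such that
$\sem{\PP}^{(cn)}=\sem{\PP}$ for every $\Sigma$-program $\PP$ with $r$
registers and $n$ control states.
\item[(3)] The monoid generated by $\Sigma$ is permutable.
\end{enumerate}
Moreover, it is decidable whether a given $\Sigma$ satisfies these conditions.
\end{theorem}

The proof passes through a fourth condition, which we introduce next. It is
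completed in Section~\ref{sec:proof}.

\section{Geometric Monoids}\label{sec:geometric}

Let $\omega=\omega(D)=(2(D!)^2)!$. The eigenvalues of a matrix $a\in M$
generate a field of degree at most $D!$, and every root of unity in such a
field has order dividing $\omega$. Hence the nonzero eigenvalues of $a^\omega$
generate a torsion-free group. Also, $a^\omega$ is stable, since
$\omega\geq D$.

A \emph{family} is a map
\[
X(\bn)=w_0\,a_1^{n_1}\,w_1\cdots a_k^{n_k}\,w_k
\qquad(n_1,\ldots,n_k\geq1),
\]
where $k\geq0$, the $w_i$ belong to $M$, and the $a_i$ are $\omega$-th powers
of elements of $M$. We use the same word for the image of this map. The
product of two families, in disjoint variables, is a family.

Let $\Lambda_i$ be the group generated by the nonzero eigenvalues of $a_i$.
The entries of $X(\bn)$ lie in the ring $\mathcal R$ spanned over $\CC$ by the
functions $\prod_in_i^{j_i}\lambda_i^{n_i}$ with $\lambda_i\in\Lambda_i$, and
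they have algebraic coefficients. These functions are linearly independent and
the $\Lambda_i$ are free abelian, so $\mathcal R$ is an integral domain. In
particular, \emph{the closure of a family is irreducible}.

\begin{definition}\label{def:geometric}
$M$ is \emph{geometric} if the following holds for every stable $z\in M$ and
every family $X$. If $zX(\bn)z\in H_z$ for some $\bn$, then there are
$\gamma\in H_z$ and pairwise commuting $g_1,\ldots,g_k\in H_z$ such that
\[
zX(\bn)z=\gamma\,g_1^{n_1}\cdots g_k^{n_k}\qquad\text{for all }\bn.
\]
\end{definition}

If $M$ is geometric, then so is $M^r$. Indeed, $\omega(D)$ divides
$\omega(rD)$, so the definition can be applied to each diagonal block.

\subsection{Covering a monoid by families}

A \emph{stable triple} of rank $\rho$ is a triple $(a,u,b)$ of elements of $M$
such that $z=aub$ is stable and $\rk a=\rk b=\rk z=\rho$. Then $z$ has the
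column space of $a$ and the row space of $b$.

\begin{lemma}\label{lem:triple}
For every $m\geq1$ there is $N$ such that every sequence of $N$ elements of
$M$ has three consecutive nonempty blocks whose products form a stable triple,
the middle block having at least $m$ terms.
\end{lemma}
\begin{proof}
Let $L=3\cdot2^D+4$ and $N=mL^{D+1}$. Cut the sequence into $L$ blocks of
equal length. If the product of some block has larger rank than the whole
product, repeat inside that block. This happens at most $D$ times. We obtain
consecutive blocks of at least $m$ terms, with products $b_1,\ldots,b_L$, such
that all products $b_i\cdots b_j$ have the same rank $\rho$.

Write $b_i=U_iV_i$, with $U_i$ of size $D\times\rho$ and $V_i$ of size
$\rho\times D$. The matrix $(\det V_{3j}U_{3i+1})_{1\leq i,j\leq2^D+1}$ has no
zero on its diagonal. By the Cauchy--Binet formula its rank is at most
$\binom D\rho\leq2^D$, so it is not triangular. Thus
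$\det V_{3j}U_{3i+1}\neq0$ for some $i<j$. Take $a=b_{3i+1}$,
$u=b_{3i+2}\cdots b_{3j-1}$ and $b=b_{3j}$. Then $aub=U_{3i+1}\,g\,V_{3j}$
with $g$ invertible, and its square has rank $\rho$.
\end{proof}

\begin{lemma}\label{lem:cover}
$\overline M$ is the union of the closures of finitely many families.
\end{lemma}
\begin{proof}
Call a set of matrices \emph{covered} if it is contained in such a union.
Finite subsets of $M$ are covered, and so are finite unions and finite
products of covered sets.

We first show that $G_z$ is covered for every stable $z\in M$. For
$g\in\Gamma_z$, the closure in $H_z$ of the family $\{g^{\omega n}\mid
n\geq1\}$ is a connected group. The group $G$ generated by all these groups is
closed and is a product of finitely many of them, so it is covered. It
contains $g^\omega$ for all $g\in\Gamma_z$, hence for all $g\in G_z$.
Therefore $G\supseteq G_z^\circ$, and $G_z$ is a finite union of sets
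$\gamma G$ with $\gamma\in\Gamma_z$.

Next we find a covered set $F$ such that
\begin{equation}\label{eq:F}
aub\in aFb\qquad\text{for every stable triple }(a,u,b).
\end{equation}
Consider stable triples $(a,u,b)$ and $(a',u',b')$ of the same rank $\rho$,
with products $z$ and $z'$. Say that the first is \emph{near} the second if
$au'b'$, $a'u'b$, $z'z$ and $zz'$ all have rank at least $\rho$. This is an
open condition on $(a,u,b)$, and every triple is near itself. The Zariski
topology is Noetherian, so there is a finite set of stable triples such that
every stable triple is near one of them.

Let $(a,u,b)$ be near $(a',u',b')$, and put
\[
\alpha=z'\,a\,u'b',\qquad\beta=a'u'\,b\,z',\qquad\gamma=z'zz'.
\]
We have $\rk z'a=\rk z'z=\rho$ and $\rk bz'=\rk zz'=\rho$. By the Frobenius
inequality $\rk xyw\geq\rk xy+\rk yw-\rk y$, the three matrices have rank
$\rho$. Their row and column spaces lie in those of $z'$, so they belong to
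$\Gamma_{z'}$. We claim that
\[
z=a\cdot u'b'\,\alpha^{-1}\gamma\beta^{-1}\,a'u'\cdot b .
\]
Both sides have their row and column spaces inside those of $z$. On such
matrices the map $Z\mapsto z'Zz'$ is injective, because
$\rk z'z=\rk zz'=\rk z$, and it sends both sides to $\gamma$. This proves the
claim. So \eqref{eq:F} holds when $F$ is the union of the sets
$u'b'\,G_{z'}\,a'u'$ over our finite set of triples.

Finally, let $Y\subseteq M$ be a finite union of families that contains $1$
and the generators of $M$, and whose closure contains $F$. Let $Y_j$ be the
set of products of $j$ elements of $Y$, and take $N$ from
Lemma~\ref{lem:triple} with $m=2$. For $j\geq N$, that lemma and \eqref{eq:F}
give $Y_j\subseteq\overline{Y_{j-1}}$. Hence $M\subseteq\overline{Y_N}$, which
is covered.
\end{proof}

\subsection{Obstructions}

\begin{lemma}\label{lem:obstructions}
If $M$ is not geometric, then one of the following holds. In the last three
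cases, $w,w',w''\in M$, the matrices $a$ and $b$ are $\omega$-th powers of
elements of $M$, and $S$ is a subsemigroup of $M$ that contains the displayed
products for all $m,n\geq0$.
\begin{enumerate}
\item[(O1)] The group $G_z^\circ$ is nonabelian for some stable $z\in M$.
\item[(O2)] There is a homomorphism $\chi\colon S\to\CC^*$ such that
$u(n)=\chi(wa^nw')$ is a nondegenerate exponential polynomial that is not of
the form $c\lambda^n$.
\item[(O3)] There is a homomorphism $\psi\colon S\to(\CC,+)$ such that
$f(n)=\psi(wa^nw')$ is either a polynomial of degree at least two, or an
exponential polynomial with a root that is not a root of unity.
\item[(O4)] There is a homomorphism $\psi\colon S\to(\CC,+)$ such that
$\psi(wa^mw'b^nw'')$ is the sum of $mn$ and an affine function of $(m,n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z$ and $X$ violate Definition~\ref{def:geometric}, and assume that
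$G_z^\circ$ is abelian. Put $S=\Gamma_z\cap G_z^\circ$. The closure of the
family $zX(\bn)z$ meets $H_z$ in a nonempty open subset. This subset is
irreducible and is contained in $G_z$, so it lies in one coset of $G_z^\circ$.
We can therefore choose $\gamma\in\Gamma_z$ such that
$x(\bn)=\gamma zX(\bn)z$ belongs to $S$ whenever it belongs to $H_z$.

Identify $z\,\CC^{D\times D}z$ with $\CC^{\rho\times\rho}$. The elements of
$S$ are commuting rational matrices. In a suitable basis over
$\overline\QQ$ they are all block diagonal, the $j$-th block of $g$ being a
scalar $\chi_j(g)$ plus a strictly upper triangular matrix. By density, every
$x(\bn)$ has this form. Each $\chi_j$ is multiplicative on $S$, each
$\chi_j(x(\bn))$ is a nonzero element of $\mathcal R$, and $x(\bn)\in S$
exactly when no $\chi_j(x(\bn))$ vanishes.

We shall \emph{restrict} finitely many elements of $\mathcal R$ to some of the
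variables, in the following way. Expand them in the basis functions of the
chosen variables, with coefficients that depend on the other variables. Then
fix the other variables so that no nonzero coefficient vanishes. This is
possible because $\mathcal R$ is an integral domain.

Suppose that some $\chi_j(x(\bn))$ is not of the form
$c\lambda_1^{n_1}\cdots\lambda_k^{n_k}$. Then there is a variable $n_i$ in
which its expansion is not a single multiple of some $\lambda^{n_i}$. Restrict
all the functions $\chi_l(x(\bn))$ to $n_i$. By Theorem~\ref{thm:lrs}(a), none
of them vanishes for large $n_i$. After shifting $n_i$ we obtain (O2).

Otherwise every $\chi_j(x(\bn))$ is a unit of $\mathcal R$, and $x(\bn)\in S$
for all $\bn$. For $g\in S$, divide each block of $g$ by its scalar, and let
$L(g)$ be the logarithm of the resulting unipotent matrix. The matrices $L(g)$
commute, and $L(gg')=L(g)+L(g')$. The entries of $L(x(\bn))$ lie in
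$\mathcal R$. If they were all affine in $\bn$, we would have
$L(x(\bn))=L_0+\sum_in_iL_i$, with commuting block diagonal matrices $L_i$.
Exponentiating and restoring the scalars would give $zX(\bn)z$ the form in
Definition~\ref{def:geometric}. So some entry $\psi$ of $L$ is not affine on
$x(\bn)$.

If $\psi(x(\bn))$ involves some $\lambda^{n_i}$ with $\lambda\neq1$, or some
$n_i^j$ with $j\geq2$, then restriction to $n_i$ and a shift give (O3), since
$\Lambda_i$ is torsion-free. Otherwise it is a polynomial of degree at most
one in each variable, with a monomial that contains two variables. Restricting
to these two, shifting them and rescaling $\psi$ gives (O4).
\end{proof}

\begin{lemma}\label{lem:nonperm}
If one of (O1)--(O4) holds, then $M$ is not permutable.
\end{lemma}
\begin{proof}
Suppose that $M$ is permutable with constant $N$. In case (O1), apply
Lemma~\ref{lem:oneperm} to $\Gamma_z\cap G_z^\circ$. Keep two variables whose
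order is reversed by $\sigma$, and set the others to the identity of $H_z$.
This shows that $G_z^\circ$ is abelian, a contradiction.

The other three cases have a common form. There is a homomorphism $\varphi$
from $S$ to an abelian group, written additively, such that
$F(m,n)=\varphi(wa^mw'b^nw'')$ is not, on $m,n\geq1$, the sum of a function of
$m$ and a function of $n$. For (O4) this is clear. For (O2) and (O3), write
$a^{m+n}=a^m\cdot1\cdot a^n$. Such a decomposition would then make
$u(n+1)/u(n)$, respectively $f(n+1)-f(n)$, eventually constant.

Apply Lemma~\ref{lem:oneperm} to the family $y(n,m)=b^nw''wa^mw'$. The matrix
$ww'\,y(n_1,m_1)\cdots y(n_N,m_N)\,w''$ lies in $S$, and its image under
$\varphi$ is
\[
F(0,n_1)+\sum_{i<N}F(m_i,n_{i+1})+F(m_N,0).
\]
This value does not change when the factors $y(n_i,m_i)$ are permuted by
$\sigma$. Since $\sigma\neq\mathrm{id}$, there is $i<N$ such that factor $i+1$
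no longer comes immediately after factor $i$. Comparing the two sums expresses
$F(m_i,n_{i+1})$ by terms that each depend on at most one of $m_i$ and
$n_{i+1}$. This is a contradiction.
\end{proof}

\section{Completeness for Geometric Monoids}\label{sec:complete}

In this section we prove the linear bound on the index. Permutability only
allows us to reorder adjacent factors, whereas the subtrees of a derivation
tree are scattered over the execution. We therefore begin by showing that
scattered factors can be exchanged.

\subsection{Exchanging factors}

\begin{proposition}\label{prop:exchange}
If $M$ is geometric, there is $N$ with the following property. In every
product $y_0x_1y_1\cdots x_Ny_N$ of elements of $M$, two factors $x_i$ and
$x_j$ with $i<j$ can be exchanged without changing the value.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:cover}, $\overline M$ is the union of $q$ closures of
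families, which we call \emph{pieces}. Apply Lemma~\ref{lem:triple} with
$m=q^3+1$ to the terms $x_iy_i$. We obtain a stable triple $(a,u,b)$ in which
$u$ contains at least $m$ of the factors $x_i$. After renumbering, write
\[
z=aub=w_0x_1w_1\cdots x_mw_m,\qquad w_0\in aM,\quad w_m\in Mb.
\]
For each $i$ choose a piece $C_i$ containing $x_i$. The sets
$w_0C_1w_1\cdots C_{i-1}w_{i-1}$ and $w_iC_{i+1}w_{i+1}\cdots C_mw_m$ are
irreducible subsets of $\overline M$, so they lie in pieces $P_i$ and $E_i$,
respectively. There are $i<j$ with $(P_i,C_i,E_i)=(P_j,C_j,E_j)$. Call this
triple $(P,C,E)$, and write $z=p\,x\,w\,x'\,s$ with $x=x_i$ and $x'=x_j$. By
construction,
\[
p,\;pxw,\;px'w\in P,\qquad x,\;x'\in C,\qquad s,\;wx's\in E.
\]

Define $\theta(v,y,v')=z\,vyv'\,z$ on $P\times C\times E$. We have
$\theta(pxw,x',s)=z^3\in H_z$. As $H_z$ is open in $z\,\CC^{D\times D}z$, the
map $\theta$ also takes a value in $H_z$ at some point of the three underlying
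families. Apply Definition~\ref{def:geometric} to their product. Since the
$g_l$ commute, we get
\[
\theta(v,y,v')=\theta(v,y',v')\cdot
\theta(\tilde v,y',\tilde v')^{-1}\,\theta(\tilde v,y,\tilde v')
\]
for all arguments from these families. By density, the identity holds for all
arguments from $P$, $C$ and $E$ for which the inverse exists. Taking $y=x$ and
$(\tilde v,y',\tilde v')=(pxw,x',s)$, we find a matrix $\kappa$ such that
\[
\theta(v,x,v')=\theta(v,x',v')\,\kappa\qquad
\text{for all }v\in P,\ v'\in E.
\]
Let $\tilde z=p\,x'\,w\,x\,s$. Using the last identity twice,
\begin{align*}
z\tilde zz&=\theta(px'w,x,s)=\theta(px'w,x',s)\,\kappa\\
&=\theta(p,x',wx's)\,\kappa=\theta(p,x,wx's)=z^3 .
\end{align*}
Since $\tilde z\in aMb$, it lies in the algebra $z\,\CC^{D\times D}z$, where
$z$ is invertible. Hence $\tilde z=z$.
\end{proof}

\subsection{Exchanging subtrees}

\begin{proposition}\label{prop:upper}
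If the monoid $M$ generated by $\Sigma$ is geometric, then condition (2) of
Theorem~\ref{thm:main} holds.
\end{proposition}
\begin{proof}
Take $N$ from Proposition~\ref{prop:exchange} for the geometric monoid $M^r$,
and let $c=r^r(r+1)^rN$. Consider a program with $r$ registers and $n$ control
states. Among the derivation trees with a given root nonterminal, effect and
number of nodes, choose a tree $t$ that maximizes the sum of the depths of its
nodes. It suffices to show that $\ind(t)\leq cn$.

Suppose not. A tree of index at least $k\geq2$ has a node with two children of
index at least $k-1$. Starting from $t$, select the child subtree with more
nodes at such a node, breaking ties arbitrarily, and continue inside the other
child. This selects $cn$ disjoint subtrees whose sizes strictly decrease and
whose roots have strictly increasing depths. Exchanging two of them, of sizes
$s>s'$ and at depths $h<h'$, increases the sum of depths by
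$(s-s')(h'-h)>0$. We show that some such exchange yields a derivation tree
with the same effect.

Each selected subtree $t'$ describes a contiguous segment of the execution.
Trace the final content of the register $R_j$ of $t$ backwards. At the end of
the segment, the trace is either in a register $R_l$ of the active procedure,
or in a register of a suspended caller, where it stays throughout the segment.
Put $\mu_{t'}(j)=l$ in the first case and $\mu_{t'}(j)=\bot$ in the second.

By the pigeonhole principle, $N$ of the selected subtrees have the same root
nonterminal, the same map $\pi_{t'}$ and the same map $\mu=\mu_{t'}$. Call
them $t_1,\ldots,t_N$, in the order of execution. With the convention
$m_\bot(t_i)=1$, put
\[
x_i=\bigl(m_{\mu(1)}(t_i),\ldots,m_{\mu(r)}(t_i)\bigr)\in M^r .
\]
Then $(m_1(t),\ldots,m_r(t))=y_0x_1y_1\cdots x_Ny_N$, where the $y_i\in M^r$
record the instructions on the traces outside these subtrees. All the maps
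$\pi_{t_i}$ are equal, so exchanging two of the subtrees changes neither
$\pi_t$ nor the $y_i$. It only exchanges the corresponding factors $x_i$. By
Proposition~\ref{prop:exchange}, some exchange preserves the effect. This
contradicts the choice of $t$.
\end{proof}

\section{Incompleteness for All Other Monoids}\label{sec:incomplete}

The goal of this section is the following converse.

\begin{proposition}\label{prop:lower}
If the monoid $M$ generated by $\Sigma$ satisfies one of (O1)--(O4), then some
$\Sigma$-program does not converge.
\end{proposition}

We describe the programs by grammars (Lemma~\ref{lem:grammar}), give two ways
of forcing the shape of a derivation (Lemma~\ref{lem:schemes}), and then go
through the obstructions. By Lemma~\ref{lem:nonperm}, $M$ is infinite. Using
Theorem~\ref{thm:quoted}(a), we fix $g\in M$ with pairwise distinct powers.

\subsection{Forcing the shape of a derivation}

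We consider context-free grammars whose terminals are elements of $M^r$. The
\emph{value} of a derivation is the product of its terminals. Each of our
grammars has a nonterminal $\mathsf X$ whose occurrences in a derivation tree
form a connected tree in which every node has zero or two children. We call
this tree the \emph{shape} of the derivation. A grammar is \emph{forcing} if,
for infinitely many $h$, there is a derivable value all of whose derivations
have as their shape the complete binary tree of height $h$.

\begin{lemma}\label{lem:grammar}
If there is a forcing grammar over some $M^r$, then some $\Sigma$-program does
not converge.
\end{lemma}
\begin{proof}
Take one procedure for each nonterminal, with one straight-line branch for
each production. Use $r$ groups of $d+1$ registers, all of which are passed
and returned at each call. A terminal $(m_1,\ldots,m_r)$ applies $m_j$ to
every register of group $j$. Start with the zero vector and the $d$ unit
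vectors in each group. The output then determines the value of the derivation.

If a procedure makes two calls whose trees have index at least $k$, then its
own tree has index at least $k+1$. Hence an execution whose shape is complete
of height $h$ has index greater than $h$. For infinitely many $h$, the summary
thus contains an input-output pair that is missing from $\sem{\PP}^{(h)}$.
\end{proof}

A \emph{labelled word} is a sequence
$\xi=(c_1,\ell_1,c_2,\ldots,\ell_{p-1},c_p)$ with $p\geq1$, bits
$c_i\in\{0,1\}$ and labels $\ell_i\in\NN$. We put $\ell_0=\ell_p=0$ and
\[
n_i=\ell_{i-1}+c_i+\ell_i\qquad(1\leq i\leq p).
\]
We say that $\xi$ is \emph{$K$-level} if $n_i=K$ for all $i$.

A \emph{probe} consists of elements $I,J,T_0,T_1$ of some $M^r$ and a map
$W(\ell)=W_0A^\ell W_1B^\ell W_2$, with $W_0,W_1,W_2,A,B\in M^r$. Its value
on $\xi$ is
\[
I\;T_{c_1}W(\ell_1)\,T_{c_2}\cdots W(\ell_{p-1})\,T_{c_p}\;J .
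\]
A function on labelled words is \emph{observable} if it is determined by the
value of some probe. Probes can be run in parallel, so every function of
finitely many observable functions is observable. Powers of $g$ show that $p$,
$\sum c_i$ and $\sum\ell_i$ are observable, and hence so is $\sum n_i$.

\begin{lemma}\label{lem:schemes}
There is a forcing grammar if some observable function $\Phi$ has one of the
following properties.
\begin{enumerate}
\item[(a)] Every nonempty bit string has a labelling $\xi$ such that all
$\xi'$ with $\Phi(\xi')=\Phi(\xi)$ have the same bit string as $\xi$.
\item[(b)] For infinitely many $K$, whenever $\xi$ is $K$-level and
$\Phi(\xi')=\Phi(\xi)$, the word $\xi'$ is $K$-level too.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a probe that determines $\Phi$. In both cases we use the axiom
$\mathsf S$ and the productions
\[
\mathsf S\to I\,\mathsf X\,J,\qquad
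\mathsf L\to W_0\,\mathsf L'\,W_2,\qquad
\mathsf L'\to A\,\mathsf L'\,B\mid W_1 .
\]
Thus $\mathsf L$ produces $W(\ell)$ for an arbitrary $\ell$. In both grammars
below, every derivation spells a labelled word and has the value of the probe
on that word.

For (a), add
$\mathsf X\to T_0\mid T_1\,\mathsf L\,\mathsf X\,\mathsf L\,\mathsf X$. The
bit string is the preorder code of the shape, which determines the shape, and
every labelling of it can be derived. Apply (a) to the codes of the complete
binary trees.

For (b), add
\[
\mathsf X\to T_0\,W(0)\,T_0\;\mid\;
T_1\,\mathsf L\,T_0\,\mathsf L\;\mathsf X\;\mathsf L\;\mathsf X\;
\mathsf L\,T_0\,\mathsf L\,T_1 .
\]
Consider a derivation of a $K$-level word, and an occurrence of $\mathsf X$
that is preceded by the label $\ell$. We check by induction that it is also
followed by the label $\ell$. For the first production, both labels must equal
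$K$. For the second, the five occurrences of $\mathsf L$ must produce
\[
K-\ell-1,\quad\ell+1,\quad\ell+1,\quad\ell+1,\quad K-\ell-1,
\]
and the next label is $\ell$. Since $\ell_0=0$, the label that precedes a node
of the shape is its depth, and all leaves have depth $K$. Conversely, on the
complete binary tree of height $K$ these labels are nonnegative and define a
$K$-level word. For the numbers $K$ given by (b), the value of this word
forces the shape.
\end{proof}

We also need that sparse sums of powers determine their exponents.

\begin{lemma}\label{lem:sparse}
Let $\lambda\neq0$ be an algebraic number that is not a root of unity, and let
$p\geq1$. There is $\Delta$ with the following property. If the integers
$e_1,\ldots,e_p$ are pairwise more than $\Delta$ apart and
$\sum_{i=1}^p\lambda^{e_i}=\sum_{i=1}^p\lambda^{e_i'}$ for integers $e_i'$,
then $(e_i')$ is a permutation of $(e_i)$.
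\end{lemma}
\begin{proof}
By Kronecker's theorem, $|\lambda|>1$ for some absolute value on
$\QQ(\lambda)$. Consider a minimal vanishing sum of at most $2p$ terms
$\pm\lambda^{k_i}$, with $k_1\geq k_2\geq\cdots$. Suppose that $k_1-k_j$ is
bounded in terms of $\lambda$ and $p$, and that there are more than $j$ terms.
By minimality, the first $j$ terms add up to $\lambda^{k_1}$ times one of
finitely many nonzero numbers. The sum of the other terms has absolute value
at most $2p|\lambda|^{k_{j+1}}$, so $k_1-k_{j+1}$ is bounded too. By
induction, the exponents in such a sum differ by at most some $\Delta$.

Now partition $\sum\lambda^{e_i}-\sum\lambda^{e_i'}$ into minimal vanishing
sums. The $p$ terms $\lambda^{e_i}$ lie in different parts. Each of these
parts contains at least one of the $p$ terms $-\lambda^{e_j'}$, hence exactly
one, and then $e_i=e_j'$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

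By Lemma~\ref{lem:grammar}, it suffices to find a forcing grammar in each
case.

\paragraph{Case (O1).}
The $\omega$-th powers of the elements of $\Gamma_z\cap G_z^\circ$ are dense
in $G_z^\circ$, so two of them, $a$ and $b$, do not commute. If the semigroup
they generate contains a free semigroup on two generators, use these
generators as $T_0$ and $T_1$, and set the other elements of the probe to $1$.
The bit string is then observable, and Lemma~\ref{lem:schemes}(a) applies.

Otherwise, by Theorem~\ref{thm:quoted}(b), the group $G\subseteq H_z$
generated by $a$ and $b$ has a nilpotent subgroup of finite index. The closure
of $G$ is connected, because the closures of the cyclic groups generated by
$a$ and by $b$ are. Hence $G$ is nilpotent. In $G/[G,[G,G]]$ we have
$ab=ba\kappa$ with $\kappa$ central, and $\kappa$ has infinite order. Indeed,
otherwise $[G,G]$ would be finite, as $G$ is finitely generated and nilpotent.
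The commutator map on the connected closure of $G$ would then be constant.

Consider the following grammar over $M^3$:
\[
\mathsf X\to(b,b,g)\;\mid\;(a,1,1)\;\mathsf X\;\mathsf X\;(1,a,1).
\]
The third component of a value determines the number $l$ of leaves of the
shape. In the quotient above, the first two components are
$b^la^{l-1}\kappa^{i_1}$ and $b^la^{l-1}\kappa^{i_2}$. Here $i_1$ counts the
pairs of an inner node and a leaf such that the node is entered before the
leaf is visited, and $i_2$ counts the pairs such that it is left before the
leaf is visited. So the value determines $i_1-i_2$, which is the sum of the
depths of the leaves. These depths $h_v$ satisfy $\sum_v2^{-h_v}=1$. By strict
convexity, a shape with $2^h$ leaves of average depth $h$ is complete. The
grammar is therefore forcing.

\paragraph{A probe for (O2) and (O3).}
Given $\alpha,\beta,\delta,k\in\NN$, take $I=w$, $J=w'$, $T_c=a^{\delta c+k}$
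and $W(\ell)=a^{\beta\ell}w'w\,a^{\alpha\ell}$. The value of this probe is
\begin{equation}\label{eq:probe}
\prod_{i=1}^pw\,a^{e_i+k}\,w',\qquad\text{where }
e_i=\alpha\ell_{i-1}+\beta\ell_i+\delta c_i .
\end{equation}
Hence $\prod_iu(e_i+k)$ is observable in case (O2), and $\sum_if(e_i+k)$ is
observable in case (O3).

\paragraph{Case (O2).}
We apply Lemma~\ref{lem:schemes}(b) to
$\Phi=\bigl(p,\sum n_i,\prod u(n_i)\bigr)$. Fix $K_0$, and work in a number
field that contains the roots and coefficients of $u$. Note that $u$ has no
zeros. At all but finitely many primes, the coefficients of $u$ are integral,
while its roots and $u(0),\ldots,u(K_0)$ are units. One of these primes, say
$\mathfrak p$, divides some value of $u$. Otherwise all values would be units
outside a finite set of primes, so they would lie in a finitely generated
group, against Theorem~\ref{thm:lrs}(b).

Put $\nu(n)=v_{\mathfrak p}(u(n))\geq0$. By Theorem~\ref{thm:lrs}(c), the
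ratio $\nu(n)/(n+1)$ tends to zero, so it attains a maximum $s>0$. Let $K$ be
the least point at which the maximum is attained. Then $K>K_0$. Suppose that a
labelled word has the same image under $\Phi$ as a $K$-level word. Then
$\sum n_i=pK$ and
\[
\sum_i\nu(n_i)=p\,\nu(K)=s\,p\,(K+1)=s\sum_i(n_i+1).
\]
So the maximum is attained at every $n_i$, which gives $n_i\geq K$, and hence
$n_i=K$. As $K_0$ was arbitrary, there are infinitely many such $K$.

\paragraph{Case (O3).}
Let $E$ be the shift operator, $(Ef)(n)=f(n+1)$. By varying $k$ in
\eqref{eq:probe}, we see that $\sum_i(P(E)f)(e_i)$ is observable for every
complex polynomial $P$.

If $f$ is a polynomial of degree $j\geq2$, then $(E-1)^{j-2}f$ is quadratic,
so $\sum n_i^2$ is observable. The triple $\Phi=(p,\sum n_i,\sum n_i^2)$
determines $\sum(n_i-K)^2$ for every $K$, and Lemma~\ref{lem:schemes}(b)
applies.

Otherwise $f$ has a root $\lambda$ that is not a root of unity, and
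$(P(E)f)(n)=\lambda^n$ for a suitable $P$. Hence
\[
\Phi=\Bigl(p,\;\sum_{i=1}^p\lambda^{\ell_i},\;
\sum_{i=1}^p\lambda^{4\ell_{i-1}+2\ell_i+c_i}\Bigr)
\]
is observable. Given a bit string of length $p$, take $\Delta$ from
Lemma~\ref{lem:sparse} and an integer $R>\max(6,\Delta+1)$. Let $\xi$ be the
labelling with $\ell_i=R^i$ for $0<i<p$. For
$\ell,\ell'\in\{0,R,\ldots,R^{p-1}\}$, the base-$R$ digits of $4\ell+2\ell'+c$
determine the triple $(\ell,c,\ell')$. In particular, the exponents in each of
the two sums of $\Phi(\xi)$ are pairwise more than $\Delta$ apart.

Suppose that $\Phi(\xi')=\Phi(\xi)$. By Lemma~\ref{lem:sparse}, applied to the
first sum, $\xi'$ uses the same labels as $\xi$. By the same lemma, applied to
the second sum, it has the same triples $(\ell_{i-1},c_i,\ell_i)$. Each label
is the first entry of exactly one triple. Starting from $\ell_0=0$, we
conclude that $\xi'=\xi$. So Lemma~\ref{lem:schemes}(a) applies.

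\paragraph{Case (O4).}
Write $x(m,n)=wa^mw'b^nw''$. The probe with $I=x(0,0)$, $J=T_0=T_1=1$ and
$W(\ell)=x(\ell,\ell)$ shows that $\sum\ell_i^2$ is observable. The probe with
$I=w$, $J=w''$, $T_c=a^cw'b^c$ and $W(\ell)=b^\ell w''wa^\ell$ has the value
$\prod_ix(\ell_{i-1}+c_i,\ell_i+c_i)$. It shows that
$\sum(\ell_{i-1}+c_i)(\ell_i+c_i)$ is observable. In both cases the affine
part of $\psi(x(m,n))$ contributes a function of $p$, $\sum c_i$ and
$\sum\ell_i$. Now
\[
\sum n_i^2=2\sum\ell_i^2+2\sum(\ell_{i-1}+c_i)(\ell_i+c_i)-\sum c_i ,
\]
so Lemma~\ref{lem:schemes}(b) applies to $\Phi=(p,\sum n_i,\sum n_i^2)$, as
before.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

If $M$ is geometric, then (2) holds by Proposition~\ref{prop:upper}, and (1)
follows. Condition (3) is Proposition~\ref{prop:exchange} with all $y_i=1$. If
$M$ is not geometric, it satisfies one of (O1)--(O4) by
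Lemma~\ref{lem:obstructions}. Then (3) fails by Lemma~\ref{lem:nonperm}, while
(1) and (2) fail by Proposition~\ref{prop:lower}.

For decidability we run two semi-algorithms in parallel. The first tests, for
$N=2,3,\ldots$, whether the polynomial
\[
\prod_{\sigma\neq\mathrm{id}}
\bigl\|x_1\cdots x_N-x_{\sigma(1)}\cdots x_{\sigma(N)}\bigr\|^2
\]
vanishes on $M^N$, where $\|\cdot\|^2$ is the sum of the squares of the
entries. Each test is effective, as in \cite{MS}. Multiplication by a
generator of $M^N$ acts linearly on the vector of all monomials up to the
required degree, so the span of the values of this vector can be computed by
saturation. The first semi-algorithm halts exactly when $M$ is permutable.

The second enumerates the stable matrices $z\in M$, the families $X$ and the
points $\bn$. Put $\theta(\bn)=zX(\bn)z$. It looks for $z$ and $X$ such that
some value of $\theta$ lies in $H_z$ and one of the following holds:
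\begin{itemize}
\item some value of $\theta$ lies outside $H_z$;
\item the matrices $g_i=\theta(\mathbf 1)^{-1}\theta(\mathbf 1+\mathbf e_i)$
do not all commute;
\item $\theta(\bn)\neq\theta(\mathbf 1)\,g_1^{n_1-1}\cdots g_k^{n_k-1}$ for
some $\bn$.
\end{itemize}
Here $\mathbf 1=(1,\ldots,1)$ and $\mathbf e_i$ is the $i$-th unit vector.
Each condition is witnessed by a finite computation with rational matrices.
The second semi-algorithm halts exactly when $M$ is not geometric.\qed

\section{Applications}\label{sec:applications}

Affine relations with the finite monoid property appear in \cite{GIK} because
their transitive closures are Presburger definable. The property also yields
decidable reachability for affine integer counter systems \cite{BHMR}. Once
increments and decrements are available, the same property, imposed on all
instructions jointly, is exactly what makes the index sequence converge.

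\begin{corollary}
If the linear parts of the instructions in $\Sigma$ generate a finite monoid,
then every $\Sigma$-program converges. The converse holds if $\Sigma$ contains
all the translations $x\mapsto x\pm\mathbf e_i$.
\end{corollary}
\begin{proof}
Suppose that the linear parts generate a finite monoid. A long product has
three suffixes with the same linear part $A$. They delimit two adjacent blocks
$x\mapsto xA_i+b_i$, for $i=1,2$, with $A_iA=A$. In either order, these blocks
followed by $A$ give the map $x\mapsto(x+b_1+b_2)A$. So $M$ is permutable.

Conversely, suppose that $M$ is permutable with constant $N$ and contains the
translations. Let $a\in M$ have linear part $A$. The maps obtained by
following $a$ with an integer translation are dense in the irreducible set of
all maps $x\mapsto xA+b$. By Lemma~\ref{lem:oneperm}, there is
$\sigma\neq\mathrm{id}$ such that
$\sum_ib_iA^{N-i}=\sum_ib_{\sigma(i)}A^{N-i}$ for all
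$b_1,\ldots,b_N\in\CC^d$. Hence two powers of $A$ coincide. By
Theorem~\ref{thm:quoted}(a), the monoid of linear parts is finite.
\end{proof}

\begin{corollary}
Suppose that all instructions in $\Sigma$ are invertible over $\QQ$. Then
every $\Sigma$-program converges if and only if $\Sigma$ generates a virtually
abelian group.
\end{corollary}
\begin{proof}
Every $G_z$ is the closure $G$ of this group, and the group is virtually
abelian exactly when $G^\circ$ is abelian. If $G^\circ$ is not abelian, (O1)
holds. If it is, then $M$ is geometric: the matrices $a_i$ of a family lie in
the normal subgroup $G^\circ$, and moving all the constant factors to the left
replaces the $a_i$ by conjugates.
\end{proof}

\begin{example}
The instructions $(x,y)\mapsto(2x,y)$, $(x,y)\mapsto(y,x)$ and
$(x,y)\mapsto(x,x)$ are covered by neither corollary. In any product of them,
each output coordinate is a multiple of one input coordinate. A long product
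has three suffixes with the same map from output coordinates to input
coordinates. The two blocks that they delimit only scale the coordinates in
the image of this map, so they can be swapped. Hence all programs over these
instructions converge.\hfill$\blacksquare$
\end{example}

The last example shows that Theorem~\ref{thm:main} depends on the instructions
being matrices.

\begin{example}
Let $G$ be a Tarski monster: an infinite two-generated group of prime exponent
whose proper subgroups are finite \cite{Olshanskii}. It is not permutable,
because finitely generated periodic permutable semigroups are finite
\cite{RR}. Nevertheless, in every grammar over $G^r$ with at most two
nonterminals per production, all values are derived with bounded index.

Indeed, for each nonterminal $\mathsf X$, the pairs $(u,v^{-1})$ with
$\mathsf X\Rightarrow^*u\mathsf Xv$ form a submonoid of $G^{2r}$, hence a
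subgroup. All subgroups of $G^{2r}$ are finitely generated, since this
property is preserved by extensions. So finitely many such derivations
generate the monoid. Let $k_0$ bound the sizes of these derivations, over all
$\mathsf X$. Then a tree with $j$ distinct nonterminals has the same value as
a tree of index at most $k_0+j$. To see this, take a lowest occurrence of the
root nonterminal, replace the part above it by a product of generators, and
apply induction on $j$ to its children.\hfill$\blacksquare$
\end{example}

\section{Conclusions}\label{sec:conclusions}

For finite sets of rational affine instructions, the bounded-index
underapproximations reach the summary of every unguarded recursive program,
with any number of registers, exactly when the generated monoid is permutable.
The condition is decidable, and when it holds an index linear in the number of
control states suffices for each number of registers. The result concerns
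convergence only: the summaries need not be Presburger definable. We have not
classified the instruction sets for a fixed number of registers, nor
instruction sets with guards, and our decision procedure comes without a
complexity bound.

\end{document}
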